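# Sharp Triggering Thresholds for the Central Limit Theorem of an Event-Triggered Federated Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—In event-triggered federated learning (FL), a model is transmitted only if it has moved by more than a threshold. He, Yi, Zhao, Johansson and Gupta stated asymptotic normality and efficiency of such an algorithm for thresholds $o(\eta_t^{3/2})$, where $\eta_t$ is the step size, and left its communication rate open. We analyze the same algorithm for smooth strongly convex losses on $\mathbb R^m$ and $\eta_t=t^{-v}$, $1/2<v<1$. Our main results assume at least two devices, independent i.i.d. data streams, smooth gradient densities, and slowly changing, convergent threshold-to-step ratios. First, we prove a central limit theorem about a deterministic center for thresholds up to a small constant multiple of $\eta_t$, and identify the limiting communication rate. Second, for power-law thresholds and a nonzero explicit skewness vector, normality at the optimum holds exactly for thresholds $o(\eta_t^{1+1/(2m+4)})$, and efficiency exactly for $o(\eta_t t^{-1/(2m+4)})$. For symmetric noise, $o(\eta_t)$ suffices for both. Third, in Gaussian mean estimation, omitting a small fraction $q$ of uploads costs a relative variance of order $q^{1+2/m}$, within a factor two of a lower bound for all thresholds and estimators. Without densities, we obtain sharp worst-case conditions, and show by a counterexample that the earlier efficiency statement needs a stronger hypothesis.

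**Index Terms**—Federated learning, event-triggered communication, central limit theorem, asymptotic efficiency, communication rate.

## I. INTRODUCTION

Machine learning models are increasingly trained on data that remain on the devices that collected them. In federated learning (FL), $n$ devices and a server exchange models in order to solve

$$w^*=\arg\min_{w\in\mathbb R^m}f(w),\qquad f(w)=\frac1n\sum_{j=1}^nf_j(w),\tag{1}$$

where device $j$ can evaluate stochastic gradients of its own loss $f_j$. Event-triggered schemes reduce the traffic by withholding a model that is close to the one sent last. In this paper, we ask how large the thresholds can be before the limiting distribution of the error changes, and how many messages they save.

### A. Related Work

We study the algorithm of He et al. [1]. For $\eta_t=t^{-v}$, $2/3<v<1$, and thresholds $o(\eta_t^{3/2})$, [1, Theorem II.3] states that the server's model is asymptotically normal and that its time average has the Polyak–Juditsky covariance [2]. These thresholds are much smaller than one gradient step. Hence, if the gradients have bounded densities, the fraction of messages saved tends to zero. Quantifying the communication rate is posed as future work in [1]. Optimization error bounds for other triggered stochastic gradient methods are given in [3], [4].

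Algorithms that accumulate information between transmissions can have vanishing communication rates. Examples are the estimator in [5], and level-triggered sampling [6] and local SGD [7], which can also be efficient. The algorithm of [1] instead discards a gradient step that it does not send. Our lower bound concerns this mechanism and does not apply to [5]–[7].

The closest recent analysis is that of Moayedikia [8], on compression with decayed error feedback. It expresses the shift of the averaged iterate through a frozen Markov chain, derives a sharp condition on a vanishing decay parameter, and shows that symmetry removes the shift. We follow the same outline for a different algorithm. Here the server couples the devices' chains, the shift has a dimension-dependent order, and the perturbation need not vanish. Noise symmetry is also used for nonlinear gradient maps in [9].

Our proofs use the Poisson-equation method for stochastic approximation [10], [11] and the matrix weights of [2]. The lower bound combines the van Trees argument [12] with the information lost through censoring, a quantity studied in [13].

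### B. Contributions

The algorithm of [1] is left unchanged. For smooth strongly convex losses and $1/2<v<1$, we prove the following.

- Under the noise assumptions of [1], we give sharp worst-case threshold conditions, and relax them according to a small-ball index of the noise. This also corrects the efficiency claim of [1].
- For $n\ge2$, i.i.d. data with smooth gradient densities, and regular thresholds, we extend the central limit theorem (CLT) from thresholds $o(\eta_t^{3/2})$ to small constant multiples of $\eta_t$. We identify its center, its covariance and the communication rate.
- In that setting, we compute the leading bias. When it is nonzero, we obtain necessary and sufficient conditions on power-law thresholds. For symmetric noise, both conclusions of [1] hold for regular thresholds $o(\eta_t)$.
- For Gaussian noise and small thresholds, we compute the variance cost of the saved messages. In mean estimation it is optimal within a factor two.

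### C. Notations and Paper Outline

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\omega_m$ is the volume of the unit ball. For a tuple of device vectors, a bar denotes their average. We write $K_\varrho(z)=z\mathbf 1\{\|z\|\le\varrho\}$ and use $\Rightarrow$ for convergence in distribution. The numbers $m,n$ are fixed, and constants $c,C>0$ may change between lines.

*Paper outline:* Section II states the results, Section III evaluates them in two examples, and Section IV concludes. All proofs are in the Appendix.

## II. MAIN RESULTS

### A. Event-Triggered FL Algorithm

Let $\eta_0=1$ and $\eta_t=t^{-v}$ for $t\ge1$, with $v\in(1/2,1)$. The thresholds $\mu_i(t)\ge0$, $i\in\{1,\dots,n,a\}$, are deterministic, and $a$ labels the server. Write $x_t$ for the model last broadcast and $z_{j,t}$ for the model last uploaded by device $j$.

> **Algorithm 1** (from [1]). Fix $x_0$. For $t=0,1,\dots$, round $t+1$ runs as follows.
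>
> 1. Device $j$ computes $g_{j,t}=\nabla f_j(x_t,\xi_j(t))$ and $w_j(t+1)=x_t-\eta_tg_{j,t}$.
> 2. If $t=0$ or $\|w_j(t+1)-z_{j,t}\|>\mu_j(t+1)$, it uploads $z_{j,t+1}=w_j(t+1)$. Otherwise it is silent and $z_{j,t+1}=z_{j,t}$.
> 3. The server forms $w_a(t+1)=\bar z_{t+1}$.
> 4. If $\|w_a(t+1)-x_t\|>\mu_a(t+1)$, it broadcasts $x_{t+1}=w_a(t+1)$. Otherwise it is silent and $x_{t+1}=x_t$.

Let $r_t$ be the vector of *relative thresholds* $r_{i,t}=\mu_i(t+1)/\eta_t$. Put $u_{j,t}=(x_t-z_{j,t})/\eta_t$ and $\epsilon_{j,t}=g_{j,t}-\nabla f_j(x_t)$. In these units, one round is the following function of $(u,g,r)$:

$$y_j=g_j-K_{r_j}(g_j-u_j),\qquad d=\bar y-K_{r_a}(\bar y),\qquad u_j^+=y_j-d.\tag{2}$$

Its triggering error is

$$e=\bar g-d=\frac1n\sum_jK_{r_j}(g_j-u_j)+K_{r_a}(\bar y).\tag{3}$$

Indeed, evaluating (2) at $(u_t,g_t,r_t)$ gives $z_{j,t+1}=x_t-\eta_ty_{j,t}$. Hence, for $t\ge1$,

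$$x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+\bar\epsilon_t-e_t\big),\qquad u_{t+1}=\frac{\eta_t}{\eta_{t+1}}u_t^+.\tag{4}$$

We always have $\|e\|\le2\|r\|$, and the server can be silent only if $\|\bar g\|\le2\|r\|$. Let $\mathcal F_t$ be generated by the samples $\xi_j(k)$ with $k<t$.

**Assumption II.1:** Each $\nabla f_j$ is $L$-Lipschitz. The function $f$ is $s$-strongly convex and $C^3$.

**Assumption II.2:** $\mathbb E[\epsilon_{j,t}|\mathcal F_t]=0$ and $\mathbb E[\|\epsilon_{j,t}\|^p|\mathcal F_t]\le C$ for some $p>2$. Moreover, $\mathbb E[\bar\epsilon_t\bar\epsilon_t^\top|\mathcal F_t]$ converges in probability to a constant matrix $S_0$.

Both follow from the hypotheses of [1, Theorem II.3]. Let $H=\nabla^2f(w^*)$, $\hat w_a(t)=t^{-1}\sum_{k=1}^tw_a(k)$, and

$$\mathcal S(J,\Gamma)=\int_0^\infty e^{-J\tau}\Gamma e^{-J^\top\tau}d\tau.$$

The two conclusions of that theorem are normality and efficiency:

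$$\eta_t^{-1/2}(w_a(t)-w^*)\Rightarrow N(0,S),\qquad S=\mathcal S(H,S_0),\tag{N}$$

$$\sqrt t\,(\hat w_a(t)-w^*)\Rightarrow N(0,\bar S),\qquad \bar S=H^{-1}S_0H^{-1}.\tag{E}$$

### B. Sharp Conditions for General Noise

Say that the noise has *index* $\alpha\in[0,m]$ if

$$\mathbb P(\|X-z\|\le\varrho\,|\,\mathcal F_t)\le C\varrho^\alpha,\qquad X\in\{g_{1,t},\dots,g_{n,t},\bar g_t\},$$

for all $t$, all $\varrho>0$ and all $\mathcal F_t$-measurable $z$. Every noise has index $0$.

**Theorem II.1:** Let Assumptions II.1 and II.2 hold, with index $\alpha$.

1. If $\|r_t\|^{1+\alpha}=O(t^{-\gamma})$ with $\gamma>0$, then $\mathbb E\|w_a(t)-w^*\|^2=O(\eta_t+t^{-2\gamma})$.
2. (N) holds if $\|r_t\|^{1+\alpha}=o(\sqrt{\eta_t})$, and (E) holds if $\|r_t\|^{1+\alpha}=o(t^{-1/2})$.
3. For every $\alpha\in[0,m]$ and $\gamma\in(0,1/2]$, there is a one-device problem satisfying these assumptions, with $\|r_t\|^{1+\alpha}=t^{-\gamma}$, for which (E) fails. If $\gamma\le v/2$, (N) fails too. For $\alpha>0$, its data are i.i.d.

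*Proof sketch:* The error has size $O(\|r_t\|)$ and is nonzero with probability $O(\|r_t\|^\alpha)$, so the usual estimates for biased stochastic approximation apply. One-sided noise attains this bias. The complete proof is in Appendix A. □

**Remark II.1:** Take $v=3/4$, $\alpha=1/5$ and $\gamma=12/25$ in part 3. The threshold has order $t^{-23/20}=o(\eta_t^{3/2})$ and the hypotheses of [1, Theorem II.3] hold, yet $\sqrt t\|\hat w_a(t)-w^*\|\to\infty$ in probability. Thus the efficiency claim there is false as stated. Its proof allows a remainder $o(\sqrt{\eta_t})$, whose time average need not be $o(t^{-1/2})$. By part 2, its conclusion (N) is correct, and so is (E) when $v(1+\alpha)\ge1$.

### C. Asymptotic Distribution for Thresholds of the Order of the Step Size

For larger thresholds, we need the cancellations in (3) as well as its size.

**Assumption II.3:** We have $n\ge2$. The samples are independent over devices and time, and identically distributed in time. The gradient $g_j(x)=\nabla f_j(x,\xi_j)$ has mean $\nabla f_j(x)$, a $p$-th central moment bounded in $x$ for some $p>2$, and a density $\varphi_j(\cdot\,;x)$ such that:

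1. $\varphi_j$ is bounded and jointly continuous;
2. $x\mapsto\varphi_j(\cdot\,;x)$ is $C^2$ into $L^1$, with bounded first derivative;
3. $\varphi_j(\cdot\,;w^*)$ has a bounded continuous gradient.

In this setting, $S_0=\operatorname{Cov}\bar g(w^*)$. The noise is *additive* if $g_j(x)=\nabla f_j(x)+\epsilon_j$ with $\epsilon_j$ not depending on $x$. It is *symmetric* if each $g_j(w^*)$ is centrally symmetric about its own mean.

**Remark II.2:** For additive noise, conditions 1–3 hold if $f_j\in C^3$ and the noise density lies in $W^{2,1}\cap C_b^1$. Devices may have different minimizers and noise laws. Sampling from a finite data set is excluded, and is covered only by Theorem II.1.

For fixed $(x,r)$, the *frozen chain* is the Markov chain $u\mapsto u^+$ in (2), driven by independent copies of $g(x)$. Let

$$\mathcal R=\{r\ge0:\ \omega_mr_j^m\sup\varphi_j<1/2,\ \ j=1,\dots,n\}.$$

For independent copies $g,g'$ of $g(w^*)$, let $\psi_j$ be the density of $g_j'-g_j+\bar g$, and let $\psi_a$ be the density of $\bar g$. Define the skewness vector

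$$b(r)=\frac{\omega_m}{m+2}\Big(\frac1n\sum_jr_j^{m+2}\nabla\psi_j(0)+r_a^{m+2}\nabla\psi_a(0)\Big).\tag{5}$$

**Proposition II.1:** Under Assumptions II.1 and II.3, the frozen chain has a unique stationary law for $r\in\mathcal R$. Let $\beta(x,r)$ be the stationary mean of $e$, and $\sigma_i(x,r)$ the stationary probability that node $i$ is silent. Then $\beta$ is $C^2$ in $x$, and $\beta(w^*,r)=0$ for symmetric noise. As $r\to0$,

$$\beta(w^*,r)=b(r)+o(\|r\|^{m+2}),\qquad\sigma_i(w^*,r)=\omega_m\psi_i(0)r_i^m+o(\|r\|^m).\tag{6}$$

*Proof sketch:* The chain forgets its state whenever all devices upload. Since $K_\varrho$ is odd, the constant term of each density contributes no bias. The complete proof is in Appendix B. □

**Assumption II.4:** $r_t\to r_\infty$, $\|r_{t+1}-r_t\|=O(\eta_t)$, and one of the following holds:

- (a) $\|r_\infty\|\le\varrho_0$, where $\varrho_0>0$ is the problem-dependent constant chosen in Appendix C;
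- (b) the noise is additive, $\mu_a\equiv0$, and $(m+1)\omega_mr_{j,\infty}^m\sup\varphi_j<s/(L+2s)$ for every $j$.

This allows thresholds $\eta_t/\log(t+1)$ and small constant multiples of $\eta_t$. The range in (b) is explicit and does not shrink with $n$.

**Theorem II.2:** Let Assumptions II.1, II.3 and II.4 hold, and put $h(x,r)=\nabla f(x)-\beta(x,r)$. For a sufficiently large $t_0$, define $w_t^\circ=w^*$ for $t\le t_0$ and

$$w_{t+1}^\circ=w_t^\circ-\eta_th(w_t^\circ,r_t),\qquad t\ge t_0.\tag{7}$$

1. The sequence $w_t^\circ$ converges to the unique zero $w_\infty^\circ$ of $h(\cdot,r_\infty)$, and $\mathbb E\|w_a(t)-w_t^\circ\|^2=O(\eta_t)$.
2. With $J=\partial_xh(w_\infty^\circ,r_\infty)$ and $\Gamma$ given by (17),
$$\eta_t^{-1/2}(w_a(t)-w_t^\circ)\Rightarrow N(0,\mathcal S(J,\Gamma)),$$
$$\sqrt t\Big(\hat w_a(t)-\frac1t\sum_{k=1}^tw_k^\circ\Big)\Rightarrow N(0,J^{-1}\Gamma J^{-\top}).$$
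If $r_\infty=0$, then $w_\infty^\circ=w^*$ and the two covariances are $S$ and $\bar S$.
3. The fraction of rounds in which node $i$ is silent converges in probability to $\sigma_i=\sigma_i(w_\infty^\circ,r_\infty)$. Counting a broadcast as $n$ messages, as in [1], the communication rate therefore tends in probability to
$$1-\frac{\sigma_a}2-\frac1{2n}\sum_j\sigma_j.$$

*Proof sketch:* A Poisson equation splits $e_t$ into its stationary mean, a martingale difference, a telescoping term and a remainder of order $\eta_t$ in mean. The complete proof is in Appendix C. □

**Theorem II.3:** Let Assumptions II.1, II.3 and II.4 hold.

1. For symmetric noise, $w_t^\circ\equiv w^*$. In particular, (N) and (E) hold whenever $r_t\to0$.
2. Let $r_t=t^{-\kappa}r$ with $\kappa>0$, and put $\gamma=(m+2)\kappa$. Then
$$w_t^\circ-w^*=t^{-\gamma}\big(H^{-1}b(r)+o(1)\big).$$
Property (N) holds if $\gamma>v/2$, and (E) holds if $\gamma>1/2$. If $b(r)\ne0$, both conditions are also necessary. At the respective boundaries, the limits are $N(H^{-1}b(r),S)$ and $N(2H^{-1}b(r),\bar S)$.
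3. If $r_t\to0$, node $i$ is silent in round $t+1$ with probability $\omega_m\psi_i(0)r_{i,t}^m+o(\|r_t\|^m)$.

*Proof sketch:* Insert Proposition II.1 into (7). The complete proof is in Appendix D. □

### D. The Cost of Saving Communication

Let $Q_m$ be the quantile function of $\chi_m^2$, and put $\Lambda(q)=m^{-1}\int_0^qQ_m(\tau)d\tau$. This function is convex, equals $1$ at $q=1$, and has order $q^{1+2/m}$ as $q\to0$.

**Theorem II.4:**

1. Let Assumptions II.1 and II.3 hold with additive noise $\epsilon_j\sim N(0,\Sigma_j)$, $\Sigma_j\succ0$. For $r_t\equiv r$ with $\|r\|\le\varrho_0$, we have $\sqrt t(\hat w_a(t)-w^*)\Rightarrow N(0,\bar S(r))$. As $r\to0$,
$$\bar S(r)=\bar S+\frac{\omega_m}{m+2}\Big(\frac1{n^2}\sum_j\psi_j(0)r_j^{m+2}+\psi_a(0)r_a^{m+2}\Big)H^{-2}+o(\|r\|^{m+2}).\tag{8}$$
Hence every sufficiently small $r\ne0$ saves a positive fraction of the messages and violates (E).
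2. Let $f_j(w,\xi)=\frac12\|w-\xi\|^2$ with independent samples $\xi_j(t)\sim N(w^*,I)$, and let the thresholds be arbitrary. Let $q_t$ be the expected fraction of uploads omitted in rounds $1,\dots,t$, averaged over $w^*\sim N(0,I)$, and put $q=\limsup q_t$. Let $\tilde w_t$ be any function of the uploads in those rounds, including their times and senders. If $\sqrt t(\tilde w_t-w^*)\Rightarrow Y$ for every $w^*$, with the same limit law, then $q<1$ and
$$\mathbb E\|Y\|^2\ge\frac{m}{n(1-\Lambda(q))}.\tag{9}$$

*Proof sketch:* Both parts use Gaussian integration by parts, in the noise for part 1 and in $w^*$ for part 2. The complete proof is in Appendix E. □

**Remark II.3:** Part 1 shows that $o(\eta_t)$ cannot be replaced by $O(\eta_t)$ in the efficiency statement of Theorem II.3. In the model of part 2, $\operatorname{tr}\bar S=m/n$. Hence no thresholds give (E) for all $w^*$ together with $q>0$.

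## III. EXAMPLES

The following examples are evaluated analytically.

### A. Skewed Noise

Let $n\ge2$, $m=2$ and $v=3/4$, with strongly convex quadratic losses. Let the noise be additive, with independent centered Gamma coordinates of shape $4$ and scale $1$. Take $\mu_j\equiv0$ and $\mu_a(t+1)=t^{-\theta}$ with $\theta>3/4$.

The coordinates of $\bar g(w^*)$ are again centered Gamma variables, whose density has nonzero slope at the mean. Thus $b(r)\ne0$. By Theorem II.3, (N) holds exactly for $\theta>27/32$, and (E) exactly for $\theta>7/8$. The condition in [1] is $\theta>9/8$. In particular, the thresholds need not be summable.

### B. Gaussian Mean Estimation

In the model of Theorem II.4, part 2, take $n\ge2$, $r_j=\varrho$ and $r_a=0$. Then $\psi_j$ is the $N(0,(2-1/n)I)$ density. As $\varrho\to0$, (6) and (8) give

$$q\sim\frac{\omega_m\varrho^m}{(2\pi(2-1/n))^{m/2}},\qquad\frac nm\operatorname{tr}\bar S(r)-1\sim\frac{q\varrho^2}{m+2}.$$

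It follows that $Q_m(q)\sim\varrho^2/(2-1/n)$. Since $\Lambda(q)\sim qQ_m(q)/(m+2)$,

$$\operatorname{tr}\bar S(r)=\frac mn\Big(1+\big(2-\tfrac1n+o(1)\big)\Lambda(q)\Big).$$

The excess variance is therefore asymptotically $2-1/n$ times that in the lower bound (9). It has order $q^{1+2/m}$, whereas dropping a fraction $q$ of the samples at random costs order $q$.

## IV. CONCLUSIONS AND FUTURE WORK

For the algorithm of [1] with smooth strongly convex losses, we found sharp worst-case threshold conditions for normality and efficiency. For i.i.d. data with smooth gradient densities, we extended the CLT to thresholds proportional to the step size and determined the bias and the communication rate. The proportionality constant is restricted by Assumption II.4. A CLT for large constants, exact conditions for a given finite data set, and the gap $2-1/n$ in Section III-B remain open.

## APPENDIX

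When $r_t$ is bounded, $\|w_a(t)-x_t\|\le\mu_a(t)=O(\eta_t)=o(t^{-1/2})$. It therefore suffices to prove the moment bounds and CLTs for $x_t$.

### A. Proof of Theorem II.1

*Parts 1 and 2.* Put $b_t=\mathbb E[e_t|\mathcal F_t]$. By (3) and the index condition, $\|b_t\|\le C\|r_t\|^{1+\alpha}$. Apply Lemma A.2 to (4) with

$$\Delta_t=x_t-w^*,\quad h_t(z)=\nabla f(w^*+z),\quad M_t=\bar\epsilon_t-e_t+b_t,\quad R_t=-b_t.$$

Its first assertion gives part 1. Assumption II.1 gives $\|h_t(z)-Hz\|\le C\|z\|^2$. Since $e_t\to0$ uniformly, the conditional covariance of $M_t$ is bounded and tends to $S_0$ in probability, hence in $L^1$. The second assertion, with $\gamma=v/2$ and $\gamma=1/2$ respectively, gives part 2.

*Part 3.* Take $n=1$, $f(x)=\|x\|^2/2$, $r_{1,t}=0$ and $r_{a,t}=\varrho_t=t^{-\gamma/(1+\alpha)}$. Let $\Pi$ be the projection onto the unit ball, which is the gradient of the Huber function. With probability $1/2$ each, let the stochastic gradient be

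$$x-\Pi(x)+\Xi\qquad\text{or}\qquad x+\Pi(x)-\mathbb E\Xi+Z,\quad Z\sim N(0,I).$$

For $\alpha>0$, the vector $\Xi$ has density proportional to $\|z\|^{\alpha-m}$ on $\{\|z\|\le1,\ z_1>0\}$. For $\alpha=0$, take $\Xi=(\varrho_t,0,\dots,0)^\top$.

This gradient is unbiased, and each noise moment is bounded in $x$. Its index is $\alpha$, because for $\alpha>0$ the integral of $\|z\|^{\alpha-m}$ over a ball of given radius is largest when the ball is centered at zero. The proof of part 1 does not use covariance convergence, so $x_t\to0$ in $L^2$. The noise covariance is continuous in $(x_t,\varrho_t)$, so Assumption II.2 follows.

On $\{\|x_t\|\le1\}$, the first branch contributes $\frac12\mathbb EK_{\varrho_t}(\Xi)=\delta t^{-\gamma}$ to $b_t$, with a fixed vector $\delta\ne0$. The second contributes $O(\varrho_t^{m+2})=o(t^{-\gamma})$, since $K_\varrho$ is odd and the Gaussian density is Lipschitz. As $\mathbb P(\|x_t\|>1)\to0$, we obtain $\mathbb E\|b_t-\delta t^{-\gamma}\|=o(t^{-\gamma})$.

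The increments of $t^{-\gamma}$ are $o(\eta_tt^{-\gamma})$. Lemma A.2, applied to $x_t-\delta t^{-\gamma}$, therefore gives

$$x_t=\sqrt{\eta_t}X_t+t^{-\gamma}(\delta+o_P(1)),\qquad\frac1t\sum_{k\le t}x_k=\frac{Y_t}{\sqrt t}+t^{-\gamma}\Big(\frac\delta{1-\gamma}+o_P(1)\Big),$$

where $X_t$ and $Y_t$ have centered Gaussian limits. This proves part 3.

In the case of Remark II.1, $\mathbb E[\|x_{t+1}\|^2|\mathcal F_t]\le\|x_t\|^2+C\eta_t^2$ for large $t$. Supermartingale convergence then gives $x_t\to0$ almost surely. Thus the covariance hypothesis of [1] holds almost surely as well.

### B. Proof of Proposition II.1

Let $r$ range over a compact set $\mathcal A\subset\mathcal R$.

*Step 1: A modified map.* When no device uploads, redefine $d$ as $\bar u$ minus its projection onto the ball of radius $r_a$, and call the server silent. Then $u^+$ is the projection of $u$ onto the convex set $\mathcal U=\{\|\bar u\|\le r_a\}$, and $e=\bar g-d$ still satisfies $\|e\|\le2\|r\|$.

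The original and modified maps take values in $\mathcal U$ and agree on $\mathcal U$. They therefore have the same stationary behavior. Let $P=P_{x,r}$ be the transition operator of the modified chain.

*Step 2: Coupling.* If device $j$ uploads, $\bar y$ equals $g_j/n$ plus a term independent of $g_j$. Hence, for every $u$ and Borel set $E$,

$$\mathbb P(\bar y\in E,\ \text{some device uploads})\le C\operatorname{vol}(E).\tag{10}$$

Take $(u,x,r)$ and $(u',x',r')$ at distance $\delta\le1$. By Assumption II.3, the gradients can be coupled to agree except with probability $C\|x-x'\|$. When they agree, a device can decide differently only if its gradient lies in a spherical shell of bounded radius and width $O(\delta)$. When the same nonempty set of devices uploads, the same holds for the server and $\bar y$.

By (10), all gradients and decisions therefore agree except with probability $C\delta$. On the agreement event,

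$$\|e-e'\|+\|u^+-u'^+\|\le C\delta.\tag{11}$$

Now let $(x,r)=(x',r')$. On the agreement event, $\|u^+-u'^+\|\le\|u-u'\|$, because deleting coordinates, subtracting the mean and projecting onto $\mathcal U$ are all nonexpansive. Moreover, every device uploads in both copies with probability at least

$$\prod_j(1-2\omega_mr_j^m\sup\varphi_j)\ge1-\vartheta,$$

where $\vartheta<1$ depends only on $\mathcal A$ and the densities. In that case $u^+=u'^+$. Writing $\operatorname{osc}F=\sup_{u,u'}\|F(u)-F(u')\|$, we obtain

$$\operatorname{osc}(PF)\le\vartheta\operatorname{osc}F,\qquad\operatorname{Lip}(PF)\le\vartheta\operatorname{Lip}F+C\operatorname{osc}F.\tag{12}$$

*Step 3: The Poisson equation.* The first inequality in (12) is a contraction in total variation, so there is a unique stationary law $\pi=\pi_{x,r}$. For bounded $F$, the series $V=\sum_{k\ge0}(P^kF-P^kF(0))$ is the unique bounded solution of

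$$\pi F+V-PV=F,\qquad V(0)=0.\tag{13}$$

Thus the operator $\mathcal T(z,V)=z+V-PV$, acting on constants $z$ and bounded $V$ with $V(0)=0$, has a uniformly bounded inverse in the supremum norm.

Suppose $F_{x,r}(u)$ is bounded and jointly Lipschitz. By (12), $\operatorname{Lip}(P^kF)$ is uniformly summable, so $V$ is uniformly Lipschitz in $u$. For two parameter values at distance $\delta$,

$$\mathcal T(\pi F-\pi'F',V-V')=F-F'+(P-P')V',$$

and the right side is $O(\delta)$ by Step 2. Hence $\pi F$ and $V$ are jointly Lipschitz. By Step 2, this applies to the one-step silence probabilities and to $F(u)=\mathbb E[e|u]$.

For the latter choice, $F$ and $P$ are bounded linear images of $\prod_j\varphi_j(\cdot\,;x)\in L^1$. They are therefore $C^2$ in $x$, and so is $(\beta,V)=\mathcal T^{-1}F$. The second derivatives are locally bounded in $x$, uniformly in $r\in\mathcal A$. Differentiating (13) and integrating against $\pi$ gives

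$$\partial_x\beta=\pi\big[\partial_xF+(\partial_xP)V\big],\qquad\sup_x\|\partial_x\beta\|\le C\|r\|.\tag{14}$$

The difference quotients of $\beta$ are jointly continuous and converge locally uniformly. Hence $\partial_x\beta$ is jointly continuous.

*Step 4: Symmetry.* Reflect both $u_j$ and $g_j$ about $\nabla f_j(w^*)$. Since these centers sum to zero, (2) shows that $u_j^+$ is reflected in the same way and $e$ changes sign. For symmetric noise, uniqueness makes $\pi_{w^*,r}$ invariant under the reflection. Thus $\beta(w^*,r)=0$.

*Step 5: Small thresholds.* Write $\varrho=\|r\|$. Uniformly in $(u,x)$, each of the events

$$E_j=\{\|g_j-u_j\|\le r_j\},\qquad E_a=\{\|\bar g\|\le2\varrho\}$$

has probability $O(\varrho^m)$. Since $n\ge2$, any two of them occur together with probability $O(\varrho^{2m})$. Replacing $\bar y$ by $\bar g$ changes the test $\|\bar y\|\le r_a$, or the value $K_{r_a}(\bar y)$, only on $E_a\cap\bigcup_jE_j$.

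In stationarity at $w^*$, we have $u_j=g_j^--\bar g^-+O(\varrho)$, where $g^-$ is the previous gradient. Also $\psi_j(z)=\mathbb E\varphi_j(z+g_j^--\bar g^-;w^*)$. Bounded convergence now gives the formula for $\sigma_i$ in (6).

For a density $\varphi$ with bounded continuous gradient, oddness gives, as $\tau\to0$,

$$\int K_\tau(z)\varphi(u+z)dz=\frac{\omega_m}{m+2}\tau^{m+2}\big(\nabla\varphi(u)+o(1)\big).\tag{15}$$

The error term is bounded, and tends to zero locally uniformly in $u$. Applied to (3), this yields $b(r)$, provided that

$$\mathbb E[K_{r_a}(\bar y)-K_{r_a}(\bar g)]=o(\varrho^{m+2}).$$

Given $u$, this difference is $O(\varrho^{2m+1})$. The event $\bar u\ne0$ requires a silent server in the previous round, so it contributes $O(\varrho^{3m+1})$.

Suppose $\bar u=0$, and let $\nu_j$ be the law of $g_j-u_j$. The law of $y_j-u_j$ is $\nu_j+\chi_j$, where the signed measure $\chi_j$ moves the mass of $\{\|z\|\le r_j\}$ to zero. It has total variation $O(\varrho^m)$, and its odd part has total variation $O(\varrho^{m+1})$.

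The laws of $n\bar g$ and $n\bar y$ are the convolutions of the $\nu_j$ and of the $\nu_j+\chi_j$. Expand the second convolution and integrate $K_{r_a}(\cdot/n)$. Each term containing both a $\nu$ and a $\chi$ is $O(\varrho^{m+2}\varrho^m)$ by (15). In the term containing only $\chi$'s, the convolution of the even parts contributes zero, which leaves $O(\varrho^{nm+2})$. All these errors are $o(\varrho^{m+2})$, proving (6).

### C. Proof of Theorem II.2

*Step 1: Stability.* We first find a compact $\mathcal A\subset\mathcal R$ that contains $r_t$ for large $t$ and satisfies $\sup_{x,\,r\in\mathcal A}\|\partial_x\beta\|<s$. In case (a), use (14) to choose $\varrho_0$ so that $\mathcal A=\{r\ge0:\|r\|\le2\varrho_0\}$ works.

In case (b), take $\mathcal A=\{r\ge0:r_a=0,\ (m+1)\omega_mr_j^m\sup\varphi_j\le\ell\ \forall j\}$ for a suitable $\ell<s/(L+2s)$. Adding the variation of $K_\varrho$ inside its ball to its jump on the boundary gives

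$$\int\|K_\varrho(z+z')-K_\varrho(z)\|dz\le(m+1)\omega_m\varrho^m\|z'\|.$$

Write $e_j=K_{r_j}(g_j-u_j)$, so that $e=\bar e$. With fresh noise $\epsilon_j^+$, the next argument of $K_{r_j}$ is

$$\epsilon_j^+-\epsilon_j+\bar\epsilon+\nabla f(x)+e_j-\bar e.$$

Drive the chains at $x$ and $x'$ by the same noise. Then $D=n^{-1}\sum_j\mathbb E\|e_j-e_j'\|$ satisfies $D^+\le\ell(L\|x-x'\|+2D)$. Passing to stationarity shows that $\beta(\cdot,r)$ has Lipschitz constant at most $\ell L/(1-2\ell)<s$.

In both cases, $h(\cdot,r)$ is uniformly Lipschitz and strongly monotone for $r\in\mathcal A$, so it has a unique zero. Choose $t_0$ such that $r_t\in\mathcal A$ for $t\ge t_0$. For large $t$,

$$\|w_{t+1}^\circ-w_\infty^\circ\|\le(1-c\eta_t)\|w_t^\circ-w_\infty^\circ\|+C\eta_t\|r_t-r_\infty\|.$$

Lemma A.1 gives $w_t^\circ\to w_\infty^\circ$. Applying Lemma A.2, part 1, to (4) with $R_t=-e_t$ and $\gamma=0$ gives $\sup_t\mathbb E\|x_t\|^2<\infty$. Hence $\mathbb E\|g_t\|=O(1)$ and $\mathbb E\|x_{t+1}-x_t\|=O(\eta_t)$.

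*Step 2: The modification is rarely active.* The algorithm and the modified map can differ only on $A_t=\{\|\bar u_t\|>r_{a,t}\}$. We claim that the law of $\bar u_t$, restricted to $\mathbb R^m\setminus\{0\}$, has a density bounded by a constant $D_t$, with $\sup_tD_t<\infty$.

All devices upload in the first round, so $D_1<\infty$. Next, $\bar u_{t+1}=(\eta_t/\eta_{t+1})K_{r_a}(\bar y_t)$, with $r_a=r_{a,t}$. If some device uploads, (10) applies. Otherwise $\bar y_t=\bar u_t$, and this case has conditional probability at most $1/2$ for $t\ge t_0$. Thus we may take $D_{t+1}\le C+D_t$ before $t_0$ and $D_{t+1}\le C+D_t/2$ afterwards, proving the claim.

Since $\|\bar u_t\|\le(\eta_{t-1}/\eta_t)r_{a,t-1}=r_{a,t}+O(\eta_t)$, it follows that $\mathbb P(A_t)=O(\eta_t)$.

*Step 3: Decomposition.* Let $\tilde e_t,\tilde u_t^+$ be the outputs of the modified map at $(u_t,g_t,r_t)$. For a bounded, jointly Lipschitz $F$, attach the subscript $t$ to the objects in (13) at $(x_t,r_t)$, and put $W_t=V_t(u_t)$. Then

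$$F_t(u_t)=\pi_tF_t+W_t-W_{t+1}+\big[V_t(\tilde u_t^+)-P_tV_t(u_t)\big]+\rho_t,\tag{16}$$

where $\rho_t=W_{t+1}-V_t(\tilde u_t^+)$. The bracket is a bounded martingale difference. The remainder $\rho_t$ is bounded, and outside $A_t$,

$$\|\rho_t\|\le C\big(\|x_{t+1}-x_t\|+\|r_{t+1}-r_t\|+(1+\|g_t\|)/t\big).$$

Thus $\mathbb E\|\rho_t\|=O(\eta_t)$. Taking $F(u)=\mathbb E[e|u]$, and absorbing $e_t-\tilde e_t$ into $\rho_t$, gives

$$e_t=\beta(x_t,r_t)+\zeta_t+W_t-W_{t+1}+\rho_t,$$

with the bounded martingale difference $\zeta_t=\tilde e_t+V_t(\tilde u_t^+)-V_t(u_t)-\beta(x_t,r_t)$.

By (4) and (7), $\Delta_t=x_t-w_t^\circ+\eta_tW_t$ satisfies the recursion of Lemma A.2 with

$$h_t(z)=h(w_t^\circ+z,r_t)-h(w_t^\circ,r_t),\qquad M_t=\bar\epsilon_t-\zeta_t,\qquad R_t=-\rho_t+O(\eta_t).$$

Both $\mathbb E\|R_t\|$ and $\mathbb E\|R_t\|^2$ are $O(\eta_t)$. The first assertion of that lemma, with $\gamma=1/2$, proves part 1.

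*Step 4: Covariance and communication rate.* We now know that $x_t\to w_\infty^\circ$ in probability. Write $\pi_\infty=\pi_{w_\infty^\circ,r_\infty}$. For bounded Lipschitz $F$, summing (16) gives

$$\limsup_{t\to\infty}\mathbb E\Big\|\frac1l\sum_{k=t}^{t+l-1}F(u_k)-\pi_\infty F\Big\|\le\frac C{\sqrt l}.$$

By uniform approximation, the left side tends to zero as $l\to\infty$ for every bounded uniformly continuous $F$.

The conditional covariance of $M_t$ is $G_{x_t,r_t}(u_t)$, where $G_{x,r}(u)=\operatorname{Cov}(\bar\epsilon-e-V_{x,r}(u^+)\,|\,u)$. This function is bounded. It is jointly uniformly continuous by the coupling (11), the $p$-th moment bound and Hölder's inequality. Thus (19) holds with

$$\Gamma=\pi_\infty G_{w_\infty^\circ,r_\infty}.\tag{17}$$

By Step 3 of Appendix B, $J_t=\partial_xh(w_t^\circ,r_t)\to J$ and $\|h_t(z)-J_tz\|\le C\|z\|^2$. The latter follows from the second derivatives for $\|z\|\le1$ and from the Lipschitz bound otherwise. Lemma A.2 with $\gamma=1/2$ gives both CLTs. If $r_\infty=0$, then $e$, $\beta$ and $V$ vanish at $r_\infty$, so $w_\infty^\circ=w^*$, $J=H$ and $\Gamma=S_0$.

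Finally, apply (16) to the silence probabilities and average over time. The silence indicators differ from these probabilities by bounded martingale differences and by errors supported on $A_t$. Both have averages tending to zero in $L^1$, which proves part 3.

### D. Proof of Theorem II.3

For symmetric noise, $h(w^*,r_t)=0$, so (7) stays at $w^*$. This proves part 1.

In part 2, Assumption II.4(a) holds and $w_t^\circ\to w^*$. By (6) and (14),

$$h(w_t^\circ,r_t)=(H+o(1))(w_t^\circ-w^*)-t^{-\gamma}(b(r)+o(1)).$$

Therefore $a_t=\|w_t^\circ-w^*-t^{-\gamma}H^{-1}b(r)\|$ satisfies $a_{t+1}\le(1-c\eta_t)a_t+\eta_to(t^{-\gamma})$. Lemma A.1 gives the stated expansion.

The time average of $w_t^\circ-w^*$ is then $t^{-\gamma}(H^{-1}b(r)/(1-\gamma)+o(1))$ for $\gamma\le1/2$, and $o(t^{-1/2})$ for $\gamma>1/2$. Comparing these shifts with the scales $\sqrt{\eta_t}$ and $t^{-1/2}$ in Theorem II.2 proves part 2.

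If $r_t\to0$, then (2), (4) and Theorem II.2 give $(x_t,u_t)\Rightarrow(w^*,(g_j-\bar g)_j)$ with $g=g(w^*)$. The densities of $g_j(x)$ and $\bar g(x)$ are bounded and jointly continuous. The computation of silence probabilities in Step 5 of Appendix B therefore applies, and proves part 3.

### E. Proof of Theorem II.4

*Part 1.* Theorems II.2 and II.3 give the CLT with $\bar S(r)=J^{-1}\Gamma J^{-\top}$. Expectations below refer to the stationary frozen chain at $w^*$, where $\zeta=e+V(u^+)-V(u)$.

Allow arbitrary means, $g_j=\theta_j+\epsilon_j$. Adding vectors with zero sum to both $(\theta_j)$ and $(u_j)$ commutes with (2) and preserves $e$. Thus the stationary mean of $e$ depends only on $\bar\theta$. If $B$ is its derivative at zero, then $J=(I-B)H$.

The derivation of (14) also applies to the parameter $\theta_j$. Differentiating the Gaussian density gives $B/n=\mathbb E[\zeta\epsilon_j^\top]\Sigma_j^{-1}$, so $\mathbb E[\zeta\bar\epsilon^\top]=BS_0$. Expanding $\Gamma=\operatorname{Cov}(\bar\epsilon-\zeta)$ now yields

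$$\bar S(r)=\bar S+J^{-1}\big(\mathbb E\zeta\zeta^\top-BS_0B^\top\big)J^{-\top}.\tag{18}$$

Put $\varrho=\|r\|$. Uniformly in $u$, the error $e$ is nonzero with probability $O(\varrho^m)$. Hence $\|V\|_\infty=O(\varrho^{m+1})$ and $\mathbb E\zeta\zeta^\top=\mathbb Eee^\top+O(\varrho^{2m+2})$. Hölder's inequality gives $B=O(\varrho^{1+3m/4})$, so $BS_0B^\top=o(\varrho^{m+2})$.

By Step 5 of Appendix B, dropping the cross terms of $\mathbb Eee^\top$ in (3) and replacing $\bar y$ by $\bar g$ cost $O(\varrho^{2m+2})$. The remaining terms are evaluated by bounded convergence and

$$\int_{\|z\|\le\tau}zz^\top dz=\frac{\omega_m\tau^{m+2}}{m+2}I.$$

Since $J\to H$, (18) gives (8). The last claim follows from (6) and (8), because every $\psi_i(0)$ is positive.

*Part 2.* Draw $w^*\sim N(0,I)$. The gradient in $w^*$ of the joint log density of $w^*$ and the first $nt$ samples is

$$U=\sum_j\sum_{k<t}(\xi_j(k)-w^*)-w^*,\qquad\mathbb E\|U\|^2=m(nt+1).$$

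Let $\mathcal G$ be generated by $w^*$ and the record of uploads. A sample is withheld exactly when it lies in a ball determined by earlier uploads. Otherwise its upload reveals it. Later rounds do not use the value of a withheld sample. Hence, given $\mathcal G$, the withheld samples are independent Gaussians conditioned on their balls.

Suppose such a ball $E$ has Gaussian probability $\tau>0$ and conditional mean $z$. Then

$$\tau\operatorname{tr}\operatorname{Cov}(\xi\,|\,\xi\in E)=\mathbb E\big[\|\xi-z\|^2;\ \xi\in E\big]\ge m\Lambda(\tau).$$

Indeed, the integral of a variable over an event of probability $\tau$ is at least the integral of its quantile function over $[0,\tau]$, and a noncentral $\chi_m^2$ variable stochastically dominates a central one. The variance decomposition and Jensen's inequality now give

$$\mathbb E\|\mathbb E[U|\mathcal G]\|^2\le m\big(nt(1-\Lambda(q_t))+1\big).$$

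Put $Y_t=\sqrt t(\tilde w_t-w^*)$, which is $\mathcal G$-measurable, and let $\chi(y)=(T\tanh(y_i/T))_{i\le m}$. Integration by parts in $w^*$ gives $\mathbb E[\chi(Y_t)^\top U]=\sqrt t\,\mathbb E\operatorname{div}\chi(Y_t)$. Conditioning on $\mathcal G$ and using Cauchy–Schwarz,

$$\big(\mathbb E\operatorname{div}\chi(Y_t)\big)^2\le m\big(n(1-\Lambda(q_t))+1/t\big)\,\mathbb E\|\chi(Y_t)\|^2.$$

Let $t\to\infty$ along a subsequence with $q_t\to q$. By bounded convergence, $Y_t\Rightarrow Y$ also for random $w^*$. The left side has a positive limit, so $q<1$. Letting $T\to\infty$ gives (9).

### F. Useful Lemmas

Both lemmas adapt classical arguments [2], [14].

**Lemma A.1:** Let $a_t,\delta_t\ge0$ satisfy $a_{t+1}\le(1-c\eta_t)a_t+\eta_t\delta_t$ for large $t$, and let $\gamma\ge0$. If $\delta_t$ is $O(t^{-\gamma})$, or $o(t^{-\gamma})$, then so is $a_t$.

*Proof:* Since $1/t=o(\eta_t)$, the sequence $a_t'=t^\gamma a_t$ eventually satisfies $a_{t+1}'\le(1-c\eta_t/2)a_t'+2\eta_tt^\gamma\delta_t$. As $\sum\eta_t=\infty$, we get $\limsup a_t'\le(4/c)\limsup t^\gamma\delta_t$. □

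**Lemma A.2:** Let an adapted square-integrable sequence satisfy, for large $t$,

$$\Delta_{t+1}=\Delta_t-\eta_t\big(h_t(\Delta_t)+M_t+R_t\big).$$

Assume that $h_t$ is deterministic, with $z^\top h_t(z)\ge c\|z\|^2$ and $\|h_t(z)\|\le C\|z\|$. Assume that $M_t$ is $\mathcal F_{t+1}$-measurable, with $\mathbb E[M_t|\mathcal F_t]=0$ and $\mathbb E\|M_t\|^p\le C$ for some $p>2$. Let $\mathbb E\|R_t\|^2=O(\eta_t+t^{-2\gamma})$ with $\gamma\ge0$.

1. Then $\mathbb E\|\Delta_t\|^2=O(\eta_t+t^{-2\gamma})$.
2. Suppose also that $0<\gamma\le1/2$, that $\mathbb E\|R_t\|=o(t^{-\gamma})$, that $\|h_t(z)-J_tz\|\le C\|z\|^2$ with $J_t\to J$, and that
$$\lim_{l\to\infty}\limsup_{t\to\infty}\mathbb E\Big\|\frac1l\sum_{k=t}^{t+l-1}\mathbb E[M_kM_k^\top|\mathcal F_k]-\Gamma\Big\|=0.\tag{19}$$
Then $\Delta_t=\sqrt{\eta_t}X_t+o_P(t^{-\gamma})$ and $t^{-1}\sum_{k\le t}\Delta_k=t^{-1/2}Y_t+o_P(t^{-\gamma})$, where $X_t\Rightarrow N(0,\mathcal S(J,\Gamma))$ and $Y_t\Rightarrow N(0,J^{-1}\Gamma J^{-\top})$.

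*Proof:* Expanding the square and using Young's inequality gives, for large $t$,

$$\mathbb E\|\Delta_{t+1}\|^2\le(1-c\eta_t)\mathbb E\|\Delta_t\|^2+C\eta_t(\eta_t+t^{-2\gamma}).$$

Lemma A.1 proves part 1.

For part 2, note that $z^\top J_tz\ge c\|z\|^2$, so $\|I-\eta_tJ_t\|\le1-c\eta_t/2$ for large $t$. Starting from zero at a large fixed time, define

$$Z_{t+1}=(I-\eta_tJ_t)Z_t-\eta_tM_t.$$

Part 1 gives $\mathbb E\|Z_t\|^2=O(\eta_t)$. Since $\mathbb E\|R_t\|+\mathbb E\|\Delta_t\|^2=o(t^{-\gamma})$, Lemma A.1 gives $\mathbb E\|\Delta_t-Z_t\|=o(t^{-\gamma})$. It remains to treat $X_t=Z_t/\sqrt{\eta_t}$ and $Y_t=t^{-1/2}\sum_{k\le t}Z_k$.

We use the martingale CLT [15, Ch. 3]: the row sums of a martingale difference array have a centered Gaussian limit if their summed conditional covariances converge in probability to a constant matrix and their summed $p$-th moments tend to zero for some $p>2$. That matrix is the limiting covariance.

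Write $Z_t=-\sum_{k<t}\eta_k\Phi_{k,t}M_k$, where $\Phi_{k,t}=(I-\eta_{t-1}J_{t-1})\cdots(I-\eta_{k+1}J_{k+1})$. Fix $T$. Uniformly for $t-T/\eta_t\le k<t$, we have $\eta_k/\eta_t\to1$ and $\Phi_{k,t}=e^{-J\eta_t(t-k)}+o(1)$. These weights are asymptotically constant on blocks of fixed length. By (19), the corresponding part of $X_t$ therefore has conditional covariance tending to $\int_0^Te^{-J\tau}\Gamma e^{-J^\top\tau}d\tau$. Its $p$-th moments sum to $O(\eta_t^{p/2-1})$.

The earlier terms of $X_t$ have second moment $O(e^{-c'T})$ for some $c'>0$, by the contraction and $\mathbb E\|Z_k\|^2=O(\eta_k)$. Letting $t\to\infty$ and then $T\to\infty$ gives the limit of $X_t$.

Finally, $Y_t=-t^{-1/2}\sum_{k<t}A_{k,t}M_k$ with $A_{k,t}=\eta_k\sum_{i=k+1}^t\Phi_{k,i}$. Since $1/i=o(\eta_i)$,

$$\eta_k\|\Phi_{k,i}\|\le C\eta_i\exp\Big(-c'\sum_{l=k+1}^i\eta_l\Big).$$

Thus $A_{k,t}$ is bounded, and its terms with $i>k+T/\eta_k$ have a sum that is uniformly small for large $T$ and $k$. The other terms form a Riemann sum. Hence $A_{k,t}\to\int_0^\infty e^{-J\tau}d\tau=J^{-1}$ uniformly for $\varepsilon t\le k\le(1-\varepsilon)t$, for each $\varepsilon>0$.

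By orthogonality of martingale differences, $Y_t+J^{-1}t^{-1/2}\sum_{k<t}M_k\to0$ in $L^2$. The martingale CLT and (19) complete the proof. □
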